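# A Short Proof of the Approximation Threshold for Min Sum Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *min sum set cover* one orders a given family of sets so as to minimize the total, over all elements, of the position of the first set containing the element. Feige, Lovász, and Tetali (2004) determined its approximation threshold: the greedy algorithm has ratio at most 4, and every constant ratio below 4 is NP-hard to achieve.

We give a short proof of both statements. The greedy bound is obtained by summing a single inequality. The hardness result is proved in full by a direct reduction from ordinary Label Cover, whose NP-hardness is the only result that we quote. The reduction needs no multi-prover system, no agreement form of soundness, and no description of an optimal ordering.

**Key Words.** Greedy algorithm, Min sum set cover, Label Cover, NP-hardness.

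## 1. Introduction

The *min sum set cover* problem (**mssc**) asks for a cover that reaches the typical element early. As in [10], we work with the dual picture, in which the sets are the vertices of a hypergraph and the elements are its hyperedges.

**Notation.** A hypergraph $H(V,E)$ has nonempty hyperedges, which may be repeated. A vertex *covers* the hyperedges that contain it. We call $H$ *$r$-uniform* when all its hyperedges have size $r$.

**Min sum set cover (mssc).** An *ordering* is a bijection $f:V\to\{1,\dots,|V|\}$. It covers the hyperedge $e$ at time $f(e)=\min_{v\in e}f(v)$, and its cost is $\mathrm{cost}(f)=\sum_e f(e)$. The task is to find an ordering of least cost, and we write **opt** for this cost.

For an integer $t\ge 0$, let $R_f(t)$ be the number of hyperedges with $f(e)>t$. The function $R_f$ is nonincreasing, and

$$
\mathrm{cost}(f)=\sum_{t\ge 0}R_f(t). \tag{1}
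$$

Both halves of our proof consist of bounding $R_f$ and applying (1).

### 1.1. Related Work

The ratio 4 for the greedy algorithm goes back to the work of Bar-Noy, Bellare, Halldórsson, Shachnai, and Tamir [6] on min sum coloring. Bar-Noy, Halldórsson, and Kortsarz [7] showed that this analysis is tight. Feige, Lovász, and Tetali [10] proved the bound for **mssc** by giving each hyperedge a price and fitting a scaled histogram of the prices under a histogram of the optimum. A proof by dual fitting appears in [4].

The argument closest to ours is that of Al-Thani, Cui, and Nagarajan [1] for adaptive submodular cover. They compare the greedy policy at time $t$ with the optimal policy at a proportionally earlier time, and then evaluate a double integral. Their result contains the ratio 4 for **mssc**. Our inequality (2) is essentially a discrete, deterministic case of their Lemma 2.6.

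The hardness proof in [10] has two stages. The first adapts Feige's multi-prover reduction for max coverage [9] so as to control what can be covered with a whole range of budgets. That stage is given as a sketch, and the required extension of Feige's analysis is omitted. The second stage takes disjoint copies with weights $1/i^2$, an idea inspired by [7]. It describes the best way to interleave the copies and estimates the resulting cost asymptotically.

Later proofs of hardness for covering problems start from Label Cover. Several use a form of it whose soundness limits the agreement among the neighbors of a node [5], [13], [14]. The reduction in [8] starts from the ordinary form and builds a weighted family of hypergrid gadgets.

### 1.2. New Results

Our contribution is a simpler proof of the main theorem of [10].

**THEOREM 1** (Feige, Lovász, and Tetali).

1. *On every instance of* **mssc**, *the cost of the greedy ordering is at most four times the optimum.*
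2. *For each fixed $\varepsilon>0$, finding an ordering of cost at most $4-\varepsilon$ times the optimum is NP-hard.*

Section 2 proves the first part in one paragraph, without prices, histograms, linear programs, or integrals.

Section 3 proves the second part, and does so for uniform hypergraphs, as in [10]. Most of the simplification is here. The building blocks are known: the gadget is the hypercube partition system of [9], placed on a Label Cover instance much as in [13] and [14], and the weighted copies are those of [10]. What changes is the analysis of the two stages.

- **The gadget.** The fraction of a gadget left uncovered is exactly a product. This product is at least an exponential minus an error term, and the average error is a probability that ordinary Label Cover soundness controls. One formula then handles all budgets at once (Theorem 4). There is no need to preprocess the instance or to discard nodes with many labels.
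- **The copies.** The inequality $\exp(y)\ge 1+y$ bounds what remains uncovered at a given time, however the steps were divided among the copies (Proposition 6). Hence we never have to find a best ordering.

The one result used without proof is the NP-hardness of Label Cover (Theorem 3). It also underlies [9], and through it the original proof.

## 2. The Greedy Algorithm

At each step the greedy algorithm takes a new vertex that lies in the largest number of uncovered hyperedges. Ties are broken arbitrarily.

**THEOREM 2.** *Every greedy ordering $g$ of a hypergraph $H(V,E)$ satisfies $\mathrm{cost}(g)\le 4\,\mathbf{opt}-2|E|$.*

**PROOF.** Let $f$ be an optimal ordering. For $t\ge1$, let $X_t$ be the number of hyperedges with $g(e)=t$. Just before step $t$ of $g$ there are $R_g(t-1)$ uncovered hyperedges, and by the greedy rule no vertex lies in more than $X_t$ of them. So the first $\lfloor t/2\rfloor$ vertices of $f$ cover at most $tX_t/2$ of them, which gives

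$$
R_g(t-1)\;\le\;\tfrac12\,tX_t+R_f(\lfloor t/2\rfloor). \tag{2}
$$

Sum over all $t\ge1$. We have $\sum_t tX_t=\mathrm{cost}(g)$, and $\lfloor t/2\rfloor$ takes the value 0 once and each positive integer value twice. By (1),

$$
\mathrm{cost}(g)\;\le\;\tfrac12\,\mathrm{cost}(g)+2\,\mathbf{opt}-|E|. \qquad\square
$$

## 3. Hardness of Approximation

An instance of *Label Cover* consists of a bipartite graph with node sets $U$ and $W$, label sets $A$ and $B$, and a map $\pi_{uw}:A\to B$ for each edge $uw$, where $u\in U$ and $w\in W$. A labeling $\alpha:U\to A$, $\beta:W\to B$ *satisfies* the edge $uw$ if $\pi_{uw}(\alpha(u))=\beta(w)$. The *value* of the instance is the largest fraction of the edges satisfied by a labeling. We write $N(w)$ for the set of neighbors of $w$.

**THEOREM 3** ([2], [3], [15]). *For every $\delta>0$ there are finite sets $A,B$ and an integer $d\ge1$ for which it is NP-hard to distinguish Label Cover instances of value 1 from those of value at most $\delta$. Here the label sets are $A$ and $B$, all nodes of $U$ have the same degree, all nodes of $W$ have degree $d$, and every map $\pi_{uw}$ is onto.*

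This is the standard consequence of the PCP theorem and the parallel repetition theorem. The instances come from repeating the clause-versus-variable game of a 3CNF formula in which every clause has three distinct variables and every variable occurs five times; see Section 2 of [9].

We first turn such an instance into a covering problem.

**THEOREM 4.** *Fix $\delta>0$. From an instance as in Theorem 3, with $n=|U|$, one can construct in polynomial time a hypergraph $H_0$, with hyperedges of size at most $d|A|$, that has the following properties.*

1. *If the value is 1, then some $n$ vertices cover all hyperedges.*
2. *If the value is at most $\delta$, then every set $S$ of vertices leaves at least a fraction $\exp(-x)-\sqrt{\delta x}$ of the hyperedges uncovered, where $x=|S|/n$.*

**PROOF.** The vertex set of $H_0$ is $U\times A$. For each $w\in W$ and each function $z:B\to N(w)$ there is a hyperedge

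$$
e(w,z)=\{(u,a)\;:\;u\in N(w),\ z(\pi_{uw}(a))=u\}.
$$

Thus $z$ names one neighbor for each label $b$, and the hyperedge consists of the labels of that neighbor which project to $b$, taken over all $b$. There are $|W|\,d^{|B|}$ hyperedges. Each has size at most $d|A|$, and each is nonempty because the maps are onto.

Suppose that $\alpha,\beta$ satisfy all edges. Then the $n$ vertices $(u,\alpha(u))$ form a cover, since $e(w,z)$ contains the one with $u=z(\beta(w))$.

Now suppose that the value is at most $\delta$. Given $S$, let $S_u=\{a:(u,a)\in S\}$, and define

$$
p_w(b)=\Pr_{u\in N(w)}\big[\,b\in\pi_{uw}(S_u)\,\big],\qquad
\lambda_w=\sum_{b\in B}p_w(b),\qquad
\mu_w=\max_{b\in B}p_w(b).
$$

The set $S$ misses $e(w,z)$ exactly when, for every $b$, the neighbor $u=z(b)$ has $b\notin\pi_{uw}(S_u)$. For a uniformly random $z$ the values $z(b)$ are independent. Hence the uncovered fraction of the hyperedges belonging to $w$ is $\prod_b(1-p_w(b))$.

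We bound this product by an elementary form of Poisson approximation (compare [11]). Since $(1-p)\exp(p)\ge1-p^2$ for $0\le p\le1$,

$$
\exp(\lambda_w)\prod_b\big(1-p_w(b)\big)\;\ge\;\prod_b\big(1-p_w(b)^2\big)\;\ge\;1-\sum_b p_w(b)^2\;\ge\;1-\lambda_w\mu_w .
$$

As $\lambda_w\exp(-\lambda_w)\le1$, it follows that

$$
\prod_b\big(1-p_w(b)\big)\;\ge\;\exp(-\lambda_w)-\mu_w. \tag{3}
$$

It remains to average (3) over $w$. All expectations below are over a uniformly random edge $uw$. By regularity both of its ends are uniformly distributed, so in particular $\mathbb E|S_u|=x$.

The number $\lambda_w$ is the average of $|\pi_{uw}(S_u)|$ over $u\in N(w)$. Therefore $\mathbb E\lambda_w\le x$, and convexity gives $\mathbb E\exp(-\lambda_w)\ge\exp(-x)$.

For the error term, let $\beta(w)$ be a label that maximizes $p_w$, and let $I$ be the indicator of the event $\beta(w)\in\pi_{uw}(S_u)$. Then $\mathbb E\mu_w=\mathbb E I$. Following the usual decoding, which goes back to [12], choose $\alpha(u)$ uniformly from $S_u$, or arbitrarily if $S_u$ is empty. The expected fraction of satisfied edges is at least $\mathbb E[I/|S_u|]$, where $0/0$ is read as 0. So this quantity is at most $\delta$, and the Cauchy–Schwarz inequality gives

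$$
(\mathbb E\mu_w)^2=(\mathbb E I)^2\;\le\;\mathbb E\big[I/|S_u|\big]\cdot\mathbb E|S_u|\;\le\;\delta x .
$$

The average of (3) is therefore at least $\exp(-x)-\sqrt{\delta x}$. $\square$

We now take copies of $H_0$ with weights $1/i^2$. The factor 4 can be seen at a single time $2jn$, for large $j$. When the value is 1, the first $2j$ copies can be finished by then, leaving weight about $1/(2j)$. When the value is small, weight about $2/j$ must remain.

**THEOREM 5.** *For every $\varepsilon>0$ there is an $r$ such that approximating* **mssc** *within $4-\varepsilon$ is NP-hard, even on $r$-uniform hypergraphs with no repeated hyperedges.*

**PROOF.** Let $k$ be a constant, to be chosen at the end, and put

$$
\delta=k^{-3},\qquad M=(k!)^2,\qquad L=\sum_{i=1}^k\frac1i .
$$

Construct $H_0$ by Theorem 4, and let $m$ be its number of hyperedges. Let $H$ consist of $k$ disjoint copies of $H_0$, with each hyperedge of the $i$th copy repeated $M/i^2$ times. This takes polynomial time.

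If the value is 1, cover the copies in the order $1,\dots,k$, spending $n$ steps on each. The $Mm/i^2$ hyperedges of the $i$th copy are covered by time $in$, so

$$
\mathbf{opt}\le nMm\,L. \tag{4}
$$

For the other case we use the following inequality.

**PROPOSITION 6.** *Let $1\le j\le k$ be integers, and let $x_1,\dots,x_k\ge0$ have sum at most $2j$. Then*

$$
\sum_{i=1}^k\frac{\exp(-x_i)}{i^2}\;\ge\;\frac2j-\frac1k-\frac{3+2\ln j}{j^2}.
$$

**PROOF.** From $\exp(y)\ge1+y$ we get

$$
\frac{\exp(-x_i)}{i^2}=\frac{\exp\big(2\ln(j/i)-x_i\big)}{j^2}\ge\frac{1+2\ln(j/i)}{j^2}-\frac{x_i}{j^2}\qquad(i\le j),
$$

$$
\frac{\exp(-x_i)}{i^2}\ge\frac{1-x_i}{i^2}\ge\frac1{i^2}-\frac{x_i}{j^2}\qquad(i>j).
$$

Add these $k$ inequalities. The terms $x_i/j^2$ total at most $2/j$, and the remaining terms are bounded using

$$
\sum_{i=1}^j\ln\frac ji\ge\int_1^j\ln\frac jy\,dy=j-1-\ln j,
\qquad
\sum_{i=j+1}^k\frac1{i^2}\ge\frac1{j+1}-\frac1{k+1}\ge\frac1j-\frac1{j^2}-\frac1k .
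$$

The result is the stated bound. $\square$

Suppose that the value is at most $\delta$. Consider any ordering $f$ of $H$ and any $j\in\{1,\dots,k\}$. Let $x_in$ be the number of vertices $v$ in the $i$th copy with $f(v)\le2jn$. Then $\sum_ix_i\le2j$, and so $\sqrt{\delta x_i}\le\sqrt2/k$ for every $i$. Theorem 4, Proposition 6, and the bound $\sum_i1/i^2<2$ give

$$
\frac{R_f(2jn)}{Mm}\;\ge\;\sum_{i=1}^k\frac{\exp(-x_i)-\sqrt2/k}{i^2}\;\ge\;\frac2j-\frac4k-\frac{3+2\ln j}{j^2}.
$$

Group the terms of (1) into blocks of length $2n$. Since $R_f$ is nonincreasing,

$$
\mathrm{cost}(f)\;\ge\;2n\sum_{j=1}^kR_f(2jn)\;\ge\;nMm\,(4L-C), \tag{5}
$$

where $C=8+2\sum_{j\ge1}(3+2\ln j)/j^2$ is a finite absolute constant.

Choose $k$ so that $L>C/\varepsilon$. Then the bound in (5) exceeds $4-\varepsilon$ times the bound in (4). An approximation within $4-\varepsilon$ would therefore distinguish the two cases of Theorem 3.

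Finally, let $r=d|A|+1$, and enlarge each hyperedge of $H$, treating repetitions separately, to size $r$ by adding new vertices that belong to it alone. The result is $r$-uniform and has no repeated hyperedges. Its optimum is the same as that of $H$. In one direction, append the new vertices to an ordering of $H$. In the other, replace each new vertex by an old vertex of its hyperedge, and keep only the first occurrence of each vertex. Neither operation delays any hyperedge. $\square$

Theorems 2 and 5 together prove Theorem 1.
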